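# The Input Cost of Robustness: Tight Bounds on the Number of Coordinates Read by Robust Memorizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many input coordinates a ReLU network must read in order to memorize $N$ labeled points in $\mathbb R^d$ with robustness ratio $\rho$. Under the $\ell_2$-norm, the worst-case answer is $\rho^2d+\Theta(N)$, capped at $d$. The leading constant is exact, and the second term has no logarithmic factor. Spectral subset selection only bounds that term by $O(\sqrt{Nd})$.

We also treat every other $\ell_p$-norm. For $p\le2$ the answer is $\rho^pd+\Theta(N)$. For $2<p<\infty$ the second term can grow to $N^{3/2-1/p}$, and we determine its order for all $N,d,\rho$. For $p=\infty$ and $d\ge N^2$ the answer is $\Theta_r(N^{1+1/r})$, where $r$ is the largest odd integer below $1/\rho$. As a by-product, every $N$-point subset of $\ell_1$ embeds into $\ell_1^{O(N/\gamma)}$ with distortion $1+\gamma$.

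## 1 Introduction

The memorization problem asks how large a network must be to fit any $N$ labeled points in $\mathbb R^d$. For separated data and ReLU networks the answer is $\tilde\Theta(\sqrt N)$ parameters, apart from those attached to the input (Vardi et al., 2022). In **robust memorization**, the network must also be constant on a ball around each point. Kim, Moon and Yun (2025) describe the cost of this requirement through the *robustness ratio* $\rho\in(0,1)$, the radius of the balls divided by half the distance between the classes.

The weights attached to the input are usually set aside as an additive term $d$. Yet a network chosen for a given dataset may ignore most coordinates. This suggests a question: **how many input coordinates must a robust memorizer read?** The answer is the number of features that have to be measured at prediction time. It is also a lower bound on the number of nonzero parameters, whatever the depth or precision.

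### 1.1 What is Known So Far?

We know of no earlier study of this quantity, but several results bear on it.

**Existing Lower Bounds.** Kim, Moon and Yun (2025, Proposition 3.2) show that the first weight matrix may need $\rho^2\min\{N-1,d\}$ *rows*, and Egosi et al. (2025) give further width bounds. Our question concerns its nonzero *columns*. When only nonzero parameters are counted, the upper bounds of Kim, Moon and Yun contain an additive $d$ that has no counterpart in their lower bound (Theorems E.1 and E.2 there).

**Existing Upper Bounds.** Without robustness, $N-1$ coordinates suffice (Bondy, 1972). With $\ell_2$-robustness, two standard methods apply.

- Rounding a linear program with one constraint per pair of points gives $\rho^2d+O(N^2)$. Compare the agreeable sets of Manurangsi and Suksompong (2019).
- Spectral subset selection controls every direction in the span of the data. It gives $O(\rho^2d+N)$ (Avron and Boutsidis, 2013) and $\rho^2d+O(\sqrt{Nd})$ (Xie and Xu, 2021). These results build on Batson et al. (2012) and on the solution of the Kadison–Singer problem (Marcus et al., 2015).

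For constant $\rho$ and $d=N^3$, the best of these bounds exceeds $\rho^2d$ by order $N^2$.

### 1.2 Summary of Contribution

Let $R_p(N,d,\rho)$ be the worst-case number of coordinates that must be read under the $\ell_p$-norm. For finite $p$, put

$$t=\rho^p,\qquad \kappa=\min\Big\{N,\ \max\Big\{1,\frac{t(1-t)d}{N}\Big\}\Big\}.\tag{1}$$

Let $r$ be the largest odd integer strictly below $1/\rho$. For $N\ge3$ and all $\rho\in(0,1)$ we prove the following.

| Norm | $R_p(N,d,\rho)$ | Range |
|---|---|---|
| $1\le p\le2$ | $td+\Theta(\min\{N,(1-t)d\})$ | all $d$ |
| $2<p<\infty$ | $td+\Theta_p(\min\{N\kappa^{1/2-1/p},(1-t)d\})$ | all $d$ |
| $p=\infty$ | $\Theta_r(N^{1+1/r})$ | $d\ge N^2$ |

- **Necessary Conditions.** A single pair of points can force $td$ coordinates. We construct datasets on which each further point adds a constant when $p\le2$, and polynomially more when $p>2$.
- **Sufficient Conditions.** Our main result is that for $p\le2$, some $td+O(N)$ coordinates retain a $t$-fraction of the $p$-th power of *all* $\binom N2$ distances. We also match the lower bounds for the remaining norms.

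## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and let $E$ be the set of unordered pairs in $[N]$. The restriction of $x\in\mathbb R^d$ to $S\subseteq[d]$ is $x_S$. Inequalities, maxima and absolute values of vectors are entrywise. Constants are absolute unless a subscript shows what they depend on.

### 2.2 Dataset and Robust Memorization

We use the definitions of Kim, Moon and Yun (2025). A dataset consists of distinct points $x_1,\dots,x_N\in\mathbb R^d$ with labels $y_i\in\{1,2\}$, both of which occur. A pair with $y_i\ne y_j$ is called *opposite*. Let $2\epsilon$ be the least $\ell_p$-distance of an opposite pair, and let $\mu=\rho\epsilon$. A function *$\rho$-robustly memorizes* the dataset if, for each $i$, it equals $y_i$ on the open $\ell_p$-ball of radius $\mu$ about $x_i$.

A ReLU network alternates affine maps with $\sigma(u)=\max\{0,u\}$. It *reads* coordinate $k$ if the $k$-th column of its first weight matrix is nonzero. Then $R_p(N,d,\rho)$ is the least $R$ such that every dataset has a $\rho$-robust ReLU memorizer reading at most $R$ coordinates. The coordinates may depend on the dataset.

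### 2.3 Why Only Restricted Distances Matter

**Lemma 2.1.** *A dataset has a $\rho$-robust ReLU memorizer reading only coordinates in $S$ if and only if $\|(x_i-x_j)_S\|_p>2\mu$ for every opposite pair.*

*Proof.* Such a memorizer is a continuous function of $x_S$. It therefore equals $y_i$ on the closed ball of radius $\mu$ about $(x_i)_S$, so these balls are disjoint for opposite pairs.

Conversely, let $K_1,K_2\subset\mathbb R^S$ be the unions of the closed balls of the two classes. They are compact and disjoint, so their $\ell_\infty$-distance is some $2\delta>0$. Let $Z\subset K_2$ be a finite $\delta$-net of $K_2$ in $\ell_\infty$. The ReLU network

$$1+\min\Big\{1,\sum_{z\in Z}\sigma\big(2-\|x_S-z\|_\infty/\delta\big)\Big\}$$

equals $1$ on $K_1$ and $2$ on $K_2$. ∎

## 3 Necessary Number of Coordinates for Robust Memorization

**Theorem 3.1.** *Let $N\ge3$ and $\rho\in(0,1)$.*

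*(i) If $1\le p<\infty$, then $R_p\ge td+\min\{(N-2)/2,\ (1-t)d\}$.*

*(ii) If $2<p<\infty$, then $R_p\ge td+c_p\min\{N\kappa^{1/2-1/p},\ (1-t)d\}$.*

*(iii) If $d\ge N^2$, then $R_\infty\ge c_rN^{1+1/r}$. If also $\rho\ge1/3$, then $R_\infty\ge\lfloor N^2/4\rfloor$.*

The proof is in Appendix A. Part (i) takes the dataset in Proposition 3.2 of Kim, Moon and Yun and spreads each basis vector over a group of coordinates. Part (ii) uses Hadamard matrices. Part (iii) uses Conlon's (2019) graphs with few paths between any two vertices, so it does not depend on the Erdős girth conjecture.

## 4 Sufficient Number of Coordinates for Robust Memorization

**Theorem 4.1.** *Let $N\ge2$ and $\rho\in(0,1)$.*

*(i) If $1\le p\le2$, then $R_p\le td+O(N)$.*

*(ii) If $2<p<\infty$, then $R_p\le td+O_p(N\kappa^{1/2-1/p})$.*

*(iii) $R_\infty=O(r^3N^{1+1/r})$, and $R_\infty\le\lfloor N^2/4\rfloor$.*

Together with Theorem 3.1 and $R_p\le d$, this gives the table in Section 1.2. The proofs are in Appendix B. Parts (i) and (ii) choose the coordinates without looking at the labels.

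Part (i) follows from a general selection theorem. Call $a\in\mathbb R^E$ *of negative type* if $a_{ij}=\|u_i-u_j\|_2^2$ for some Euclidean vectors $u_1,\dots,u_N$.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. If $a_1,\dots,a_d\in\mathbb R^E$ are of negative type and $t\in[0,1]$, then some $S\subseteq[d]$ satisfies*

$$|S|\le td+CN\qquad\text{and}\qquad\sum_{k\in S}a_k\ \ge\ t\sum_{k=1}^da_k .$$

For $p\le2$, the vector $a_k=(|x_{ik}-x_{jk}|^p)_{ij}$ is of negative type (Schoenberg, 1938). Apply Theorem 4.2 with the fraction $\min\{1,\rho^p+1/d\}$, which exceeds $\rho^p$. Lemma 2.1 then gives Theorem 4.1(i).

**The Additive Term in the Nonzero Parameter Count.** Let $p=2$ and apply Theorem 4.2 with the fraction $t'=\max\{4\rho^2,CN/d\}$. We may assume $t'<1$, since otherwise $d=O(N+\rho^2d)$ already. We keep $d'\le2t'd$ coordinates, on which it suffices to memorize with ratio $\rho'=\rho/\sqrt{t'}$. Hence $\rho'^2d'\le2\rho^2d$.

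Apart from logarithms and the additive $d$, the zero-error bounds in Theorem E.2 of Kim, Moon and Yun depend on $(\rho,d)$ only through $\rho^2d$. Their additive $d$ can therefore be replaced by $\min\{d,N+\rho^2d\}$, losing a factor $\sqrt2$ in the threshold for $\rho$. By Theorem 3.1(i), a term of this order is necessary.

**Dimension Reduction in $\ell_1$.** If the selected coordinates may be rescaled, the same tools give a two-sided guarantee.

**Corollary 4.3.** *Let $1\le p\le2$ and $\gamma\in(0,1)$. For any $N$ points in $\ell_p^d$, one can select and rescale $O(N/\gamma)$ coordinates so that every distance is preserved within a factor $1\pm\gamma$.*

For $p=1$, this improves the $O(N/\gamma^2)$ dimension bound of Newman and Rabinovich (2013). A similar saving in the accuracy, with additional factors, is known for graph sketches that preserve only prescribed quadratic forms (Andoni et al., 2016; Chu et al., 2018).

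**Relation to the Komlós Problem.** The Komlós conjecture asserts that vectors of Euclidean norm at most one have a signed sum of $\ell_\infty$-norm $O(1)$. It was proved by Guo, Fang and Lu (2026), and we use a lemma from the simplified proof of Karingula and Lovett (2026). A tool of this strength is unavoidable.

**Proposition 4.4.** *Theorem 4.2 with constant $C$ implies the Komlós bound with constant $24C$.*

## 5 Key Proof Ideas

### 5.1 Proof Sketch for Theorem 3.1(ii)

Give each coordinate the value $1$ at one point, its *hub*, and the values $\pm n^{-1/p}$ at about $2n$ points of the other class. Reading a $t$-fraction of every coordinate would be just enough, but a network must read whole coordinates. If the signs come from a Hadamard matrix, rounding creates an error of order $\sqrt n\cdot n^{-1/p}$ at each hub. This error is paid for with extra coordinates, and it grows with $n$ exactly when $p>2$.

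### 5.2 Proof Sketch for Theorem 4.2

**Routing All Pairs through a Sparse Graph.** We write every difference $u_i-u_j$ as a sum along a short path in a graph of total cost $O(N)$. All squared distances are then controlled by the Gram matrix of the edges. The Frobenius norm of this matrix is at most its trace, which is linear in $a_k$. This assigns a *price* to each coordinate, and coordinates of small price can all be rounded at once.

**Choosing the Fractional Solution by a Fixed Point.** The prices depend on how much slack each pair has, and the slack depends on which coordinates are taken. Brouwer's theorem gives a fractional selection that takes all expensive coordinates, omits all cheap ones, and is fractional only at one fixed price. Its size exceeds $td$ by at most a constant times the cost of the graph. A single rounding step completes the proof.

## 6 Conclusion

For every finite $p$, we determined the number of coordinates that robust memorization must read, with an exact leading term and a second term that is tight up to constants. The second term is linear in $N$ throughout the parameter range precisely when $p\le2$. Under the $\ell_\infty$-norm, the answer drops through $N^2,N^{4/3},N^{6/5},\dots$ as $\rho$ falls below $1/3,1/5,\dots$.

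Our proof of Theorem 4.2 gives neither an efficient algorithm nor the best constant $C$. We also leave open the $\ell_\infty$ problem for $d<N^2$.

## A Proofs for Section 3

Throughout, $S$ is the set of coordinates read by a robust memorizer. It suffices to use at most $N$ points, because adding distant points leaves $\epsilon$ unchanged and only adds constraints.

### A.1 Proof of Theorem 3.1(i)

Partition $[d]$ into at most $N-1$ nonempty groups $I$. Give label $1$ to the origin and label $2$ to each point $|I|^{-1/p}\mathbf 1_I$. Then $2\epsilon=1$, and Lemma 2.1 gives $|S\cap I|>t|I|$.

Let $q=\lfloor1/(1-t)\rfloor$. If $|I|\le q$, then $|I|-1\le t|I|$, so $I\subseteq S$. If $d\le(N-1)q$, all groups can be this small, and $|S|=d$. Otherwise take $N-2$ groups of size $q$ and one group holding the rest. Then

$$|S|\ge td+(N-2)q(1-t)\ge td+(N-2)/2.\qquad∎$$

### A.2 Proof of Theorem 3.1(ii)

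By part (i), we may assume that $\kappa$ exceeds a large constant depending on $p$. Put $\bar t=\min\{t,1-t\}$, so that $\kappa\le N$ and $\kappa N\le\bar td$. Let $q=\lceil1/(4\bar t)\rceil$. Then $q\bar t\in[1/4,3/4]$, so $qt$ is at distance at least $1/4$ from every integer.

Choose a power of two $n\in(\kappa/16,\kappa/8]$ and put $\delta=n^{-1/p}$. Let $Q$ be an $n\times n$ Hadamard matrix whose first column is all ones.

**One block.** A block has hubs $h\in[n]$ with label $1$ and leaves $(j,\pm)$, $2\le j\le n$, with label $2$. For each $(h,a)\in[n]^2$ it has $q$ identical coordinates. They equal $1$ at hub $h$, equal $\pm\delta Q_{aj}$ at leaf $(j,\pm)$, and vanish at all other points.

Write $(1\pm\delta)^p=\alpha\pm\beta$, so that $1\le\alpha\le2^p$ and $\beta\ge\delta$. Suppose $S$ contains $m_{ha}$ coordinates of type $(h,a)$. The $p$-th power of the restricted distance from $h$ to $(j,\pm)$ is

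$$\sum_am_{ha}(\alpha\mp\beta Q_{aj})+\frac1n\sum_{h'\ne h}\sum_am_{h'a}.\tag{2}$$

When all $m_{ha}=q$, this is the same for every opposite pair, because column $j$ of $Q$ sums to zero. Rescale the block so that this common distance is $1$.

**The dataset.** Take $b=\lfloor N/(4n)\rfloor$ blocks on disjoint coordinates. They use at most $3N/4$ points and $bqn^2\le d/32$ coordinates. Reserve one more coordinate. Add an opposite pair at distance $1$ whose difference is spread evenly over the remaining $d'$ coordinates. Use the reserved coordinate to place the blocks and this pair far from one another. Then $2\epsilon=1$, and $S$ contains more than $td'$ of the last $d'$ coordinates.

**The excess in one block.** Put

$$\chi_{ha}=m_{ha}-tq,\qquad X_h=\sum_a\chi_{ha},\qquad X=\sum_hX_h,\qquad Y_h=\max_{j\ge2}\Big|\sum_a\chi_{ha}Q_{aj}\Big|.$$

By Lemma 2.1, the quantity (2) exceeds $t$ times its full value. Therefore

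$$(\alpha-1/n)X_h+X/n>\beta Y_h\ge0 .\tag{3}$$

Summing (3) over $h$ gives $X>0$ and $\sum_hY_h\le(2^p+1)X/\delta$. Since $\alpha-1/n\ge1/2$, inequality (3) also gives $X_h>-2X/n$, and hence $\sum_h|X_h|\le5X$.

On the other hand, $|\chi_{ha}|\ge1/4$. Orthogonality of $Q$ gives

$$X_h^2+nY_h^2\ge n\sum_a\chi_{ha}^2\ge n^2/16,$$

so $|X_h|+\sqrt n\,Y_h\ge n/4$. Summing over $h$ yields

$$\big(5+(2^p+1)n^{1/2+1/p}\big)X\ge n^2/4 .$$

Thus $X=\Omega_p(n^{3/2-1/p})$ in every block, and $|S|\ge t(d-1)+\Omega_p(N\kappa^{1/2-1/p})$. Since $\kappa$ is large, the claim follows. ∎

### A.3 Proof of Theorem 3.1(iii)

For $r=1$, let $G$ be the balanced complete bipartite graph on $N$ vertices, and put $L=1$.

For $r\ge3$ we may assume that $N$ is large in terms of $r$. Conlon (2019) proves that there are $L=L(r)$ and $N$-vertex graphs with $\Omega_r(N^{1+1/r})$ edges in which any two vertices are joined by at most $L$ paths of length $r$. Pass to a bipartite subgraph with at least half the edges. Then repeatedly delete the edges at any vertex of degree at most $(L+2)(r+1)$. The resulting graph $G$ still has $\Omega_r(N^{1+1/r})$ edges.

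In $G$, two vertices are also joined by at most $L$ paths of each length below $r$. Otherwise the degree bound would let us extend $L+1$ such paths by a common tail, giving $L+1$ paths of length $r$.

In both cases, label the vertices by their side. For each opposite pair $u,w$, choose a set $F$ of at most $rL$ edges meeting every $u$–$w$ path of length at most $r$. By parity, $\operatorname{dist}_{G-F}(u,w)\ge r+2\ge1/\rho$. Introduce the coordinate

$$v\mapsto\min\{1,\ \rho\operatorname{dist}_{G-F}(u,v)\}.$$

It differs by $1$ between $u$ and $w$, and by at most $\rho$ across every edge outside $F$. Add one coordinate with distinct values in $[0,\rho]$ to make the points distinct, and set the remaining coordinates to zero.

Now $2\mu=\rho$. By Lemma 2.1, every edge of $G$ belongs to the set $F$ of some coordinate in $S$. Hence $|S|\ge e(G)/(rL)$, where $e(G)$ is the number of edges. For $\rho\ge1/3$ we have $r=1$, and this bound is $\lfloor N^2/4\rfloor$. ∎

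## B Proofs for Section 4

### B.1 A Routing Lemma

For an edge $f$ and a metric $D$, write $D(f)$ for the distance between the endpoints of $f$. The following lemma uses a sampling hierarchy in the style of Thorup and Zwick (2005).

**Lemma B.1.** *For each $q\ge1$ there is $K_q$ with the following property. Every metric $D$ on $N$ points admits a multigraph $H$ on those points and numbers $\lambda_f\ge1$, $f\in H$, such that*

$$\sum_{f\in H}\lambda_f^q\le K_qN .$$

*Moreover, with $\ell_f=D(f)/\lambda_f$, any two distinct points $i,j$ are joined by a path in $H$ such that:*

*(a) the sum of $\ell_f$ along the path is at most $D(i,j)$;*

*(b) both endpoints of each edge $f$ of the path lie within distance $2\lambda_fD(i,j)$ of $i$.*

*Proof.* Put $\theta=6^{-q}/2$, choose an integer $b$ with $(1-\theta/2)^b\le\theta/2$, and let $K_q=2(b+4^q)$. We use induction on $N$. For $N\le b$, take the complete graph with all $\lambda_f=1$.

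Otherwise let $B(i)$ consist of the $b$ points nearest to $i$, including $i$. Sample each point with probability $\theta/2$, and then add every $i$ for which the sample misses $B(i)$. The expected size is at most $\theta N$, so some set $A$ with $|A|\le\theta N$ meets every $B(i)$. Choose $\pi(i)\in A\cap B(i)$. Let $H$ consist of:

1. the edges from each $i$ to the other points of $B(i)$, with $\lambda_f=1$;
2. the edges $\{i,\pi(i)\}$ for $\pi(i)\ne i$, with $\lambda_f=4$;
3. the graph on $A$ given by induction, with every $\lambda_f$ multiplied by $6$.

Then $\sum_f\lambda_f^q\le(b+4^q+6^qK_q\theta)N=K_qN$.

If $j\in B(i)$ or $i\in B(j)$, use the direct edge. Otherwise $D(i,\pi(i))$ and $D(j,\pi(j))$ are at most $D(i,j)$, so $D(\pi(i),\pi(j))\le3D(i,j)$. Walk from $i$ to $\pi(i)$, then along the inductive path to $\pi(j)$, and then to $j$. The sum of $\ell_f$ is at most $(\frac14+\frac36+\frac14)D(i,j)$.

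Property (b) is clear for the edges of the second kind. For an edge of the third kind, the endpoints are within $2(\lambda_f/6)\cdot3D(i,j)$ of $\pi(i)$, and hence within $2\lambda_fD(i,j)$ of $i$. Removing cycles from the walk gives the path. ∎

### B.2 Lemmas for Rounding

Let $\Delta(P,v)$ be the total variation distance between a probability measure $P$ and its translate by $v$. It is convex in $P$. The next lemma and its proof are due to Karingula and Lovett (2026), following Guo, Fang and Lu (2026). We include the argument in the generality we need.

**Lemma B.2.** *Let $P$ be a compactly supported probability measure on $\mathbb R^n$ with mean $\bar x$. If $\Delta(P,6v_k)\le1/3$ for $k\in[m]$, then there are signs $\chi_k$ with $\bar x+\sum_k\chi_kv_k\in\operatorname{conv}\operatorname{supp}P$.*

*Proof.* We use induction on $m$, in all dimensions at once. The case $m=0$ is clear. Put $v=3v_m$ and let $P_\pm$ be the translates of $P$ by $\pm v$. On $\mathbb R^{n+1}$ define

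$$P'=\tfrac12\max(P_+,P_-)\otimes\delta_0+\tfrac12\min(P_+,P_-)\otimes\delta_1 .$$

This is a probability measure with mean $(\bar x,\beta)$, where $\beta=\frac12(1-\Delta(P,2v))\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell_1$-distance. Applying this to densities with respect to a common measure gives $\Delta(P',(u,0))\le\Delta(P,u)$ for all $u$.

By induction, there are signs such that, with $z=\bar x+\sum_{k<m}\chi_kv_k$, the point $(z,\beta)$ is a convex combination of points $(z_j,b_j)\in\operatorname{supp}P'$. If $b_j=1$, both points $z_j\pm v$ lie in $\operatorname{supp}P$, and these terms have total weight $\beta$. If $b_j=0$, at least one of the two does.

Hence $\operatorname{conv}\operatorname{supp}P$ contains $z+cv$ for all $c\in[c_0-\beta,c_0+\beta]$, for some $|c_0|\le1-\beta\le\frac23$. This interval contains $\frac13$ or $-\frac13$, which supplies $\chi_m$. ∎

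For a positive vector $s\in\mathbb R^E$, write $[-s,s]=\prod_e[-s_e,s_e]$.

**Lemma B.3.** *Let $P$ be a mean-zero probability measure on $[-s,s]$, and let $z\in[0,1]^d$. Suppose $\Delta(P,6a_k)\le1/6$ whenever $0<z_k<1$. Then some $\hat z\in\{0,1\}^d$ agrees with $z$ on its integer entries and satisfies*

$$\Big|\sum_k(\hat z_k-z_k)a_k\Big|\le s,\qquad\Big|\sum_k(\hat z_k-z_k)\Big|\le18 .$$

*Proof.* Apply Lemma B.2 to $P\otimes\mathrm{Unif}[-18,18]$. Any subfamily of the vectors $(a_k,1)$ with $0<z_k<1$ then has a signed sum in the box $B=[-s,s]\times[-18,18]$.

We round digit by digit, as in Lovász et al. (1986). Suppose all $z_k$ are multiples of $2^{-b}$, with $b\ge1$. Move the odd multiples by $\pm2^{-b}$ according to such a signing. All entries become multiples of $2^{1-b}$, and the error lies in $2^{-b}B$. After repeating down to $b=1$, the total error lies in $B$. A general $z$ is a limit of dyadic vectors with the same integer entries, and there are only finitely many choices of $\hat z$. ∎

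The next lemma is where the $\binom N2$ constraints come to cost only $O(N)$.

**Lemma B.4.** *Put $C_0=2K_2$. For every positive $s\in\mathbb R^E$, there are a mean-zero probability measure $P$ on $[-s,s]$ and a nonnegative $w\in\mathbb R^E$ such that*

$$\langle w,s\rangle\le C_0N,\qquad\Delta(P,a)\le\langle w,a\rangle\quad\text{for every $a$ of negative type.}$$

*Proof.* Let $D$ be the shortest-path metric of the complete graph with edge lengths $\sqrt{s_e}$. Take $H$ from Lemma B.1 with $q=2$, and orient each edge $f$ from $f^-$ to $f^+$. For each pair $e$, fix its path. Define $\phi_e\in\mathbb R^H$ to be $\pm\ell_f$ on the edges of this path, according to orientation, and zero elsewhere. Then $\|\phi_e\|_1\le\sqrt{s_e}$. So the linear map

$$T:\mathbb R^{H\times H}\to\mathbb R^E,\qquad T(M)_e=\phi_e^\top M\phi_e,$$

sends the cube $[-1,1]^{H\times H}$ into $[-s,s]$.

Let $\psi(M)=\prod_{f,f'}\cos(\pi M_{ff'}/2)$ on the cube, and $\psi=0$ outside. Then $\psi^2$ is a symmetric probability density. The partial derivatives of $\psi$ are orthogonal in $L_2$ and have norm $\pi/2$. By Cauchy–Schwarz, for every matrix $G$,

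$$\Delta(\psi^2,G)\le\|\psi-\psi(\cdot-G)\|_{L_2}\le2\|G\|_F .$$

Let $P$ be the image of $\psi^2$ under $T$.

Suppose $a_{ij}=\|u_i-u_j\|_2^2$, and let $G$ be the Gram matrix of the vectors $(u_{f^+}-u_{f^-})/\ell_f$. Telescoping along the paths gives $T(G)=a$. Since $G$ is positive semidefinite,

$$\Delta(P,a)\le2\|G\|_F\le2\operatorname{tr}G=2\sum_{f\in H}a_f/\ell_f^2 .$$

Let $\Gamma_f$ be a path in the complete graph that realizes $D(f)$. The triangle inequality and Cauchy–Schwarz give

$$a_f\le\Big(\sum_{e\in\Gamma_f}\sqrt{a_e}\Big)^2\le D(f)\sum_{e\in\Gamma_f}\frac{a_e}{\sqrt{s_e}} .$$

We may therefore take $w_e=2\sum_{f:\,e\in\Gamma_f}D(f)/(\ell_f^2\sqrt{s_e})$. Then $\langle w,s\rangle=2\sum_f\lambda_f^2\le C_0N$. ∎

### B.3 Proof of Theorem 4.2

Fix $\delta>0$. For $z\in[0,1]^d$, define the slack and its truncation by

$$h(z)=\sum_k(z_k-t)a_k,\qquad s(z)=\max\{h(z),\delta\mathbf 1\}.$$

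**Stage I** (Continuous prices). For each $z^0$, apply Lemma B.4 to $s(z^0)/2$. Consider the open neighborhood of $z^0$ on which $s(z^0)/2<s(z)<2s(z^0)$. There the resulting measure is supported in $[-s(z),s(z)]$, and the resulting vector satisfies $\langle w,s(z)\rangle\le4C_0N$.

Cover the cube by finitely many such neighborhoods. Average their measures and their vectors with a subordinate continuous partition of unity. Finally add $1/(N^2s_e(z))$ to entry $e$ of the vector.

Put $A=4C_0N+1$. We obtain a continuous map $z\mapsto w(z)$ and mean-zero measures $P_z$ on $[-s(z),s(z)]$ such that, for all $a$ of negative type,

$$\langle w(z),s(z)\rangle\le A,\qquad w_e(z)\ge\frac1{N^2s_e(z)},\qquad\Delta(P_z,a)\le\langle w(z),a\rangle .\tag{4}$$

The last inequality uses the convexity of $\Delta$.

**Stage II** (Fixed point). Let $g_k(z)=\langle w(z),a_k\rangle$. Consider the map that replaces each $z_k$ by $z_k+g_k(z)-\frac1{36}$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point $z$. From now on all quantities are evaluated at $z$. We have

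$$z_k<1\ \Rightarrow\ g_k\le\tfrac1{36},\qquad z_k>0\ \Rightarrow\ g_k\ge\tfrac1{36}.\tag{5}$$

Thus $(z_k-t)(g_k-\frac1{36})\ge0$ for every $k$. Summing gives

$$\frac1{36}\sum_k(z_k-t)\le\langle w,h\rangle\le\langle w,s\rangle\le A .\tag{6}$$

In particular, $\sum_kz_k\le td+36A$.

Inequality (6) also gives $\langle w,h\rangle\ge-d$. The positive terms of this inner product sum to at most $A$, so $w_eh_e\ge-(A+d)$ for each $e$. If $h_e<0$, then $w_e\ge1/(N^2\delta)$, and so $h_e\ge-\delta N^2(A+d)$. In all cases,

$$h_e-s_e\ge-\delta\big(1+N^2(A+d)\big).\tag{7}$$

**Stage III** (Rounding). By (4) and (5), $\Delta(P_z,6a_k)\le1/6$ for every fractional entry $z_k$. Let $S$ be the support of the vector given by Lemma B.3. Then

$$|S|\le td+36A+18,\qquad\sum_{k\in S}a_k-t\sum_ka_k\ge h-s .$$

Now let $\delta\to0$. One set $S$ occurs along a subsequence, and by (7) it satisfies the theorem. ∎

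### B.4 Proof of Theorem 4.1(ii)

We use the partial coloring theorem of Lovett and Meka (2015), with its approximation parameter sent to zero. It states that if $v_j\in\mathbb R^m$, $c_j\ge0$ and $\sum_je^{-c_j^2/16}\le m/16$, then some $\chi\in[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$ and satisfies $|\langle v_j,\chi\rangle|\le c_j\|v_j\|_2$ for all $j$.

**Lemma B.5.** *Let $2<p<\infty$, $m\ge64$, and $x_1,\dots,x_N,u\in\mathbb R^m$. Some $\chi\in[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$, is orthogonal to $u$, and satisfies, for all $i,j$,*

$$\Big|\sum_k\chi_k|x_{ik}-x_{jk}|^p\Big|\le\eta\|x_i-x_j\|_p^p,\qquad\eta=\eta(m):=C_p(N/m)^{1/2+1/p}.$$

*Proof.* Merge coincident points. Apply Lemma B.1 to the $\ell_p$-metric $D$ with $q=p^2/2$. Orient the edges of $H$, fix one path for each pair, and put

$$y_f=\frac{x_{f^+}-x_{f^-}}{\ell_f},\qquad\mathcal E_k=\sum_f\lambda_f^{q-p}|y_{fk}|^p .$$

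Since $\|y_f\|_p=\lambda_f$, we have $\sum_k\mathcal E_k\le K_qN$. Call $k$ *light* if $\mathcal E_k\le\tau:=64K_qN/m$. At most $m/64$ coordinates are not light.

For edges $f,f'$ define $B_{ff'}\in\mathbb R^m$ by

$$B_{ff'}(k)=\frac{p(p-1)}2\int_{x_{f^-k}}^{x_{f^+k}}\int_{x_{f'^-k}}^{x_{f'^+k}}|\xi-\xi'|^{p-2}\,d\xi'\,d\xi .$$

Sum over all $f,f'$ on the path from $i$ to $j$, with signs given by the orientations. The integrals telescope, and

$$|x_{ik}-x_{jk}|^p=\sum_{f,f'}\pm B_{ff'}(k).\tag{8}$$

Consider $f,f'$ that lie on a common path. Let $D_{ff'}$ be the least distance of a pair whose path contains both. Let $M_k$ be the largest difference in coordinate $k$ between an endpoint of $f$ and an endpoint of $f'$. Properties (a) and (b) of Lemma B.1 give, respectively,

$$M_k\le\tau^{1/p}D_{ff'}\quad(k\text{ light}),\qquad\|M\|_p\le16\lambda_f\lambda_{f'}D_{ff'} .$$

Hence $\sum_{k\text{ light}}(M_k/D_{ff'})^{2p}\le\tau(16\lambda_f\lambda_{f'})^p$.

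Let $v_{ff'}$ equal $B_{ff'}/(\ell_f\ell_{f'}D_{ff'}^{p-2})$ on the light coordinates and zero elsewhere. Its $k$-th entry is at most $p^2|y_{fk}y_{f'k}|(M_k/D_{ff'})^{p-2}$ in absolute value. Hölder's inequality with exponents $p/2$ and $p/(p-2)$ gives

$$\|v_{ff'}\|_2^p\le O_p(1)\,\tau^{(p-2)/2}(\lambda_f\lambda_{f'})^{q-p}\sum_{k\text{ light}}|y_{fk}y_{f'k}|^p .$$

Summing over $f,f'$, we obtain

$$\sum_{f,f'}\|v_{ff'}\|_2^p\le O_p(1)\,\tau^{(p-2)/2}\sum_{k\text{ light}}\mathcal E_k^2=O_p\big(m\tau^{(p+2)/2}\big).$$

Give each nonzero $v_{ff'}$ the threshold $c=\eta/\|v_{ff'}\|_2$. Since $e^{-c^2/16}=O_p(c^{-p})$, these constraints contribute at most $m/32$ to the Lovett–Meka sum when $C_p$ is large. Give threshold zero to $u$ and to the basis vectors of the coordinates that are not light. These contribute at most $1+m/64\le m/32$.

The resulting $\chi$ satisfies $|\langle B_{ff'},\chi\rangle|\le\eta\,\ell_f\ell_{f'}D_{ff'}^{p-2}$. On the path from $i$ to $j$ we have $D_{ff'}\le D(i,j)$ and $\sum_f\ell_f\le D(i,j)$. The lemma now follows from (8). ∎

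*Proof of Theorem 4.1(ii).* Let $a_k=(|x_{ik}-x_{jk}|^p)_{ij}$. It suffices to find $S$ of the stated size with $\sum_{k\in S}a_k\ge t\sum_ka_k$. Indeed, replacing $t$ by $\min\{1,t+1/d\}$ makes the inequality in Lemma 2.1 strict and changes only the constant.

We maintain $z\in[0,1]^d$ with $\sum_kz_ka_k\ge t\sum_ka_k$. Start from a vertex of the polytope

$$\Big\{z\in[0,1]^d:\ \sum_kz_ka_k=t\sum_ka_k,\ \sum_kz_k=td\Big\}.$$

It has at most $\binom N2+1\le N^2$ fractional entries. While the number $m$ of fractional entries satisfies $m\ge64$ and $\eta=\eta(m)\le1/4$, perform the following round.

1. Put $u=\min\{z,1-z\}$, $z'=z+2\eta u$ and $u'=\min\{z',1-z'\}$. Then $u'\le2u$, and $z'$ has the same set of fractional entries as $z$.
2. Apply Lemma B.5 on these entries to the points $((u'_k)^{1/p}x_{ik})_k$ and the vector $u'$.
3. Replace each fractional $z_k$ by $z'_k\pm u'_k\chi_k$. Choose the common sign so that at least $m/4$ entries become integers.

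The vector $\sum_kz_ka_k$ increases by at least $2\eta\sum_ku_ka_k-\eta\sum_ku'_ka_k\ge0$. The total $\sum_kz_k$ increases by exactly $2\eta\sum_ku_k$, and

$$\sum_ku_k\le\min\Big\{m,\ \sum_kz_k,\ (1-t)d\Big\}.$$

Each round reduces $m$ to at most $3m/4$, so the values of $\eta$ have bounded sum. Hence $\sum_kz_k=O(td)$ throughout. By (1) and $m\le N^2$, it follows that $\sum_ku_k=O(\min\{m,\kappa N\})$. The total increase is therefore

$$O_p\Big(\sum_{\text{rounds}}(N/m)^{1/2+1/p}\min\{m,\kappa N\}\Big)=O_p\big(N\kappa^{1/2-1/p}\big),$$

because for $p>2$ the terms decay geometrically on both sides of $m=\kappa N$. When the process stops, $O_p(N)$ fractional entries remain, and we round them up. ∎

### B.5 Proof of Theorem 4.1(iii)

Say that a coordinate *covers* an opposite pair if the two points differ by more than $2\mu$ in it. By Lemma 2.1, we must cover all opposite pairs. One coordinate per pair gives $\lfloor N^2/4\rfloor$, which settles $r=1$.

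Let $r\ge3$ and $M_0=N^{1+1/r}$. We claim that if $M>0$ pairs are uncovered, then the largest number $L$ of them covered by one coordinate satisfies

$$L\ge\frac1{2r^2}\,(M/M_0)^{r/(r-1)}.\tag{9}$$

This parallels the theta-graph bound of Bukh and Tait (2020). We prove it by counting closed walks, in the spirit of Janzer (2023).

The bipartite graph of uncovered pairs has a nonempty subgraph of minimum degree at least $\delta=M/N$. Let $A$ be its normalized adjacency matrix, with $A_{uv}=(\deg u\deg v)^{-1/2}$ on edges, and put $T_j=\operatorname{tr}A^{2j}$. Then $(A^2)_{vv}\le1/\delta$ and $T_1\le N/\delta$. Also $T_r\ge1$, since $1$ is an eigenvalue of $A$.

Suppose a walk of length $r$ joins $u$ to $w$. As $r$ is odd, this pair is opposite, so it differs by at least $2\epsilon$ in some coordinate. Since $r\rho<1$, that coordinate covers an edge of *every* such walk. Hence a set $Z_{uw}$ of at most $2L$ vertices meets every such walk at an interior position, and

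$$(A^r)_{uw}\le\sum_{i=1}^{r-1}\sum_{v\in Z_{uw}}(A^i)_{uv}(A^{r-i})_{vw}.$$

Square, apply Cauchy–Schwarz, extend the inner sum to all $v$, and sum over $u,w$. This gives

$$T_r\le2Lr\sum_{i=1}^{r-1}\sum_v(A^{2i})_{vv}(A^{2r-2i})_{vv}.$$

By the spectral theorem, $j\mapsto(A^{2j})_{vv}$ is log-convex. Each product above is therefore at most $(A^2)_{vv}(A^{2r-2})_{vv}$, and $T_r\le2Lr^2T_{r-1}/\delta$. The sequence $T_j$ is also log-convex, so

$$T_r/T_{r-1}\ge(T_r/T_1)^{1/(r-1)}\ge(\delta/N)^{1/(r-1)}.$$

Combining the last two bounds proves (9).

Now choose coordinates greedily. By (9), at most $4r^2M_02^{-j/(r-1)}$ steps are taken while $2^jM_0<M\le2^{j+1}M_0$. Summing over $j\ge0$ gives $O(r^3M_0)$ steps. The remaining pairs number at most $M_0$ and need at most one coordinate each. ∎

### B.6 Proof of Corollary 4.3

Assume the points are distinct. Suppose the current rescaled selection has $m$ coordinates, with negative-type vectors $a_k$, and put $s=\sum_ka_k$. Apply Lemma B.4 to $\eta s$, where $\eta=72C_0N/m$. Then $\sum_k\langle w,a_k\rangle\le m/72$, so at least half of the coordinates satisfy $\langle w,a_k\rangle\le1/36$.

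Apply Lemma B.3 to these coordinates with $z_k=1/2$, and replace each of their vectors by $2\hat z_ka_k$. This deletes at least $m/4-18$ coordinates and changes every entry of $s$ by a factor in $[1-2\eta,1+2\eta]$.

Repeat while $m\ge C'N/\gamma$, for a large constant $C'$. Each round reduces $m$ to at most $7m/8$. The values of $\eta$ therefore sum to $O(\gamma/C')$, which proves the corollary. ∎

### B.7 Proof of Proposition 4.4

Take a Komlós instance. By adding one row, assume that its vectors have norm exactly one. Form the direct sum of many copies, and call the resulting vectors $v_k\in\mathbb R^n$.

Choose permutations $\pi_1,\dots,\pi_n$ of $[n]$ with the following property: for every $J\subseteq[n]$ with $|J|\ge n/2$, more than half of the sets $\pi_h(J)$ contain all rows of some copy. Independent random permutations work. For fixed $J$ and $h$, Chebyshev's inequality bounds the failure probability by a number $\zeta$ that tends to zero as the number of copies grows. The union bound $4^n\zeta^{n/2}$ is then less than one.

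Take $n$ hubs $h$ and $2n$ leaves $(j,\pm)$. Let coordinate $(h,k)$ equal $1$ at hub $h$, $0$ at the other hubs, and $\pm v_k(\pi_h(j))$ at leaf $(j,\pm)$. Apply Theorem 4.2 to the squared coordinate differences with $t=1/2$. Put

$$\chi=\mathbf 1_S-\tfrac12,\qquad X_h=\sum_k\chi_{hk},\qquad Y_j=\sum_{h,k}\chi_{hk}v_k(\pi_h(j))^2 .$$

The hub–leaf constraints give

$$\Big|\sum_k2\chi_{hk}v_k(\pi_h(j))\Big|\le X_h+Y_j,\qquad\sum_hX_h=\sum_jY_j\le3Cn .$$

Since $\min X_h+\min Y_j\ge0$, we can add a constant to every $X_h$ and subtract it from every $Y_j$ so that all become nonnegative. Their total remains at most $6Cn$. Thus at least half of the $X_h$, and at least half of the $Y_j$, are at most $12C$.

Let $J=\{j:Y_j\le12C\}$. For some $h$ with $X_h\le12C$, the set $\pi_h(J)$ contains all rows of one copy. On that copy, the signs $2\chi_{hk}$ give a sum of $\ell_\infty$-norm at most $24C$. ∎
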